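# The cost of finding zeros of unbounded monotone operators in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A maximal monotone operator $A$ defined on a whole Hilbert space is bounded near the solution $p$ of $p+Ap\ni0$, but it may be unbounded on larger balls. For every bound on the growth of $A$ around $p$, finite or not, we determine how many evaluations of $A$ are needed to locate $p$, up to absolute constants and apart from very well conditioned problems. There is one formula for monotone operators and another for subdifferentials. A single scheme attains both without knowing the bound, and it certifies its own error. No randomized scheme does better. We obtain corresponding results for approximate zeros of $A$ itself.

## 1 Introduction

Nevanlinna [10] gave a strongly convergent scheme for the zeros of a maximal monotone operator $A$ under the sole hypothesis $D(A)=H$. Its work is done in an inner loop, due to Perov and Yurgelas [11], which shrinks a ball containing the solution of $\theta p+Ap\ni0$. Termination of the loop is deduced by contradiction from Rockafellar's local boundedness theorem [12], and this gives no estimate of its length. In this note we ask how long the loop has to be, whatever iteration is put in its place.

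Since local boundedness is all that is available, we measure $A$ only by its growth around $p$, which may be infinite beyond some radius. We find the optimal number of evaluations as an explicit integral of this growth. The Perov–Yurgelas iteration turns out to be optimal among all methods when the growth is sublinear. In general it can be slower by an arbitrarily large factor, and a different step length repairs this.

The bounded case goes back to Nemirovsky and Yudin [8]. For convex functionals, upper bounds in terms of the growth at a minimizer were obtained with normalized steps by Nesterov [9, Section 3.2] and Grimmer [5]; see also Levy [7]. Our upper bounds use the same device. Goujaud, Taylor and Dieuleveut [3] found the optimal rate for convex functionals with a quadratic upper bound. The faster rates of the extragradient method [13], and its recent extensions to operators of superlinear growth [2], [4], rest on conditions at all pairs of points. Guille-Escuret et al. [6] proved the forward step optimal under linear upper and lower bounds at the solution, but they do not require convexity, so their lower bound does not apply to monotone operators.

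To our knowledge, matching bounds for general growth are new in both classes. The main point is the lower bound for monotone operators. Gradients are too easy to yield it, so we couple the classical example of [8] to additional coordinates in a skew-symmetric way.

## 2 Iteration scheme

Let $H$ be a real Hilbert space and let $A$ be maximal monotone with $D(A)=H$. After dividing $A$ by $\theta$ we may take $\theta=1$. We write $p$ for the unique solution of $p+Ap\ni0$. An *evaluation* at $x$ returns some element of $Ax$. The letters $c$ and $C$ denote positive absolute constants.

Let $\omega:[0,\infty)\to[0,\infty]$ be nondecreasing and finite near $0$. We say that $A$ has *growth* $\omega$ if
$$|y+p|\le\omega(|x-p|)\qquad\text{for all }x\in H,\ y\in Ax. \tag{2.1}$$
A monotone operator is locally bounded in the interior of its domain [12], so every $A$ has growth $\omega$ for some such $\omega$. Put
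$$\kappa(r)=\inf_{0<t\le r}\frac{r+\omega(t)}{t},\qquad \kappa_0(r)=\inf_{0<t\le r}\Big(\frac rt+\frac{\omega(t)}r\Big). \tag{2.2}$$
Then $1\le\kappa_0\le\kappa<\infty$. Clearly $\kappa(r)/r$ is nonincreasing, and the substitution $t=sr$ shows that $r\kappa(r)$ is nondecreasing. Hence
$$\kappa(r')\le\lambda\,\kappa(r)\qquad\text{if }1/\lambda\le r'/r\le\lambda, \tag{2.3}$$
and the same holds for $\kappa_0$. For $0<\varepsilon\le R/4$ we set
$$K=\int_\varepsilon^R\kappa(r)^2\,\frac{dr}r,\qquad K_0=\int_\varepsilon^R\kappa_0(r)^2\,\frac{dr}r .$$

The scheme is as follows.

**Step 1.** Take $x$ and $R$ with $|x-p|\le R$; for instance $R=|x+y|$ with $y\in Ax$ will do. Set $r=R$ and $k=1$.

**Step 2.** Put $z_0=x$ and $s_0=r$. For $i=0,\dots,k^2-1$ evaluate $y_i\in Az_i$, put $g_i=y_i+z_i$, and compute
$$\lambda_i=\min\Big\{\frac12,\ \frac r{4k|g_i|}\Big\}, \tag{2.4}$$
$$z_{i+1}=z_i-\lambda_ig_i,\qquad s_{i+1}^2=(1-2\lambda_i)s_i^2+\lambda_i^2|g_i|^2. \tag{2.5}$$
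As soon as $s_{i+1}\le r/2$, go to Step 3. If this does not happen, double $k$ and repeat Step 2.

**Step 3.** Replace $x$ by $z_{i+1}$ and $r$ by $r/2$. Set $k=1$ and return to Step 2.

The formulas (2.5) are those of [10], [11], where the step is $\lambda_i=\min\{1/2,\ s_i^2/|g_i|^2\}$ and there are no restarts.

**Theorem 1.** *The bound $|x-p|\le r$ holds throughout the scheme. If $A$ has growth $\omega$, then $r\le\varepsilon$ after at most $CK$ evaluations. If moreover $A$ is the subdifferential of a convex functional, then $r\le\varepsilon$ after at most $CK_0$ evaluations.*

In the next theorem a scheme may evaluate at arbitrary points and return an arbitrary point. These points may depend measurably on all earlier answers and on a random seed. The scheme may also know $\omega$, $R$ and $\varepsilon$.

**Theorem 2.** *Let $H$ be infinite-dimensional and let $\omega(t)\ge50t$ for $t\le R$. Suppose that, for every continuous monotone $A:H\to H$ with growth $\omega$ and $|p|\le R$, a scheme makes at most $n$ evaluations and returns a point within $\varepsilon$ of $p$ with probability at least $1/2$. Then $n\ge cK$.*

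*If the scheme has to succeed only for gradients of convex functionals, then $n\ge cK_0$, even if each evaluation also returns the value of the functional.*

Some lower bound on $\omega$ is necessary, since for $\omega=0$ one evaluation reveals $p$. Ours is mild: replacing $\omega(t)$ by $\max\{\omega(t),50t\}$ changes $\kappa$ and $\kappa_0$ by a factor of at most $51$.

The table gives the order of the optimal cost in four cases. We assume $M\ge50d$, $2\varepsilon\le d\le R/2$ and $L\ge50$. The constants in the last two rows depend on $\nu$ and $q$.

| $\omega(t)$ | monotone operators | subdifferentials |
|---|---|---|
| $M$ for $t\le d$, and $\infty$ for $t>d$ | $\frac{R^2}{d^2}+\frac{M^2}{d^2}\log\frac Rd+\frac{M^2}{\varepsilon^2}$ | $\frac{R^2}{d^2}+\frac{M^2}{\varepsilon^2}$ |
| $Lt$ | $L^2\log\frac R\varepsilon$ | $L\log\frac R\varepsilon$ |
| $Lt^\nu$, with $0\le\nu<1$, $R=1$ | $(L\varepsilon^{\nu-1})^2$ | $(L\varepsilon^{\nu-1})^{2/(1+\nu)}$ |
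| $50t+t^q$, with $q>1$, $\varepsilon=1$ | $R^{2(q-1)/q}$ | $R^{2(q-1)/(q+1)}$ |

The first row uses nothing but local boundedness. The second shows that the extragradient bound $O(L\log(R/\varepsilon))$ for Lipschitz operators [13] is unattainable when the Lipschitz condition holds only at the solution.

We can now assess the Perov–Yurgelas step. It satisfies
$$s_{i+1}^2\le\big(1-\min\{1/2,\ s_i^2/|g_i|^2\}\big)s_i^2,\qquad |g_i|\le s_i+\omega(s_i),$$
so it halves the radius $r$ in at most $C(1+\omega(r)/r)^2$ steps. If $\omega(t)/t$ is nonincreasing, then $\kappa(r)=1+\omega(r)/r$, and this iteration attains the bound $K$ of Theorem 2.

For a contrasting example take $H=\mathbb R$, $p=R$, $z_0=0$, $s_0=R$ and
$$Ax=-p+M\,\partial\big(|x-p|-R/2\big)^+ .$$
While $|z_i-p|>R/2$, the Perov–Yurgelas steps have length at most $R^2/M$. Halving the error therefore takes at least $M/(2R)$ of them. Here $\kappa(R)\le2$, so the cost of our scheme for this task is bounded independently of $M$.

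Steps 2 and 3 can replace the inner loop of [10]. The convergence proof there needs only that each stage ends, that the radii are valid, and that the iterates stay within a fixed multiple of the initial radius from the regularized solution. Thus the resulting sequence still converges strongly to the zero of least norm when $A$ has a zero, and tends to infinity otherwise.

## 3 Proof of Theorem 1

Consider one execution of Step 2 with $|x-p|\le r$, and write $u_i=z_i-p$. Since $-p\in Ap$, monotonicity gives $(g_i,u_i)\ge|u_i|^2$. From
$$|u_{i+1}|^2=|u_i|^2-2\lambda_i(g_i,u_i)+\lambda_i^2|g_i|^2 \tag{3.1}$$
we obtain $|u_i|\le s_i$ by induction. This proves the first assertion. Moreover $\lambda_i|g_i|\le r/(4k)$, so
$$s_i^2\le r^2\exp\Big(-2\sum_{l<i}\lambda_l\Big)+\frac{r^2}{16}. \tag{3.2}$$
In particular $|u_i|\le2r$.

Suppose that this execution fails to reach Step 3. If some $\lambda_i$ were $1/2$, we would have $s_{i+1}=|g_i|/2\le r/4$. Hence $\lambda_i|g_i|=r/(4k)$ for all $i$. Also $\sum\lambda_i<1$, by (3.2) and because $e^{-2}+1/16<1/4$. Summing (3.1), we thus have
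$$\sum\lambda_i|g_i|=\frac{kr}4,\qquad\sum\lambda_i(g_i,u_i)\le r^2,\qquad\sum\lambda_i<1. \tag{3.3}$$

Let $0<t\le r$ and $\omega(t)<\infty$. The operator $G=I+A$ is bounded by $b=t+\omega(t)$ on the ball $|v-p|\le t$. Lemma 1 below gives
$$t|g_i|\le(g_i,u_i)+3rb .$$
We multiply by $\lambda_i$, sum, and use (3.3) to get $tkr/4\le r^2+3rb$. Hence $k\le16(r+\omega(t))/t$. Since $t$ was arbitrary, Step 2 can fail only if $k\le16\kappa(r)$.

If $A$ is a subdifferential, Lemma 1 allows us to replace $3rb$ by $tb$. Then
$$k\le\frac{4r}t+\frac{4t}r+\frac{4\omega(t)}r\le8\Big(\frac rt+\frac{\omega(t)}r\Big),$$
so Step 2 can fail only if $k\le8\kappa_0(r)$.

As $k$ runs through the powers of $2$, halving $r$ costs at most $C\kappa(r)^2$ evaluations, or $C\kappa_0(r)^2$ for a subdifferential. By (2.3), the sum of these costs over the radii $r=2^{-j}R>\varepsilon$ is at most $CK$, respectively $CK_0$. ∎

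The first part of the lemma just used is a simple form of a lemma in [11], reproduced as Lemma 1 of [10].

**Lemma 1.** *Let $G$ be monotone with $D(G)=H$ and $0\in Gp$. Suppose that $|g'|\le b$ whenever $g'\in Gv$ and $|v-p|\le t$. Then for $g\in Gz$*
$$t|g|\le(g,z-p)+b\,(|z-p|+t).$$
*If $G$ is a subdifferential, the last term can be replaced by $bt$.*

*Proof.* We may assume $g\ne0$. Take $v=p+tg/|g|$ and $g'\in Gv$. The first inequality follows from $(g-g',z-v)\ge0$. A subdifferential is cyclically monotone, and the cycle $z,v,p$ gives $(g,v-z)+(g',p-v)\le0$. This yields the second. ∎

## 4 Proof of Theorem 2

We treat both assertions together and call them the *monotone case* and the *gradient case*. The hypothesis on $\omega$ gives $\kappa(r)\ge50$ and $\kappa_0(r)\ge2\sqrt{50}>10$ for $r\le R$.

We first choose a family of scales. Consider the numbers $r=4^{-i}R/2$, $i\ge0$, that are at least $2\varepsilon$. The intervals $[r/8,2r]$ cover $[\varepsilon,R]$, so by (2.3) the sum of $\kappa(r)^2$ over these numbers is at least $cK$.

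Group these numbers according to the interval $[2^l,2^{l+1})$ that contains $r\kappa(r)$, and keep only the smallest number of each group. If $r$ is kept and $4^ir$ lies in its group, then $\kappa(4^ir)\le2\cdot4^{-i}\kappa(r)$. So the sum decreases by a factor of at most $5$. We are left with scales $r_1>\dots>r_J$ such that
$$r_1\le R/2,\qquad r_{j+1}\le r_j/4,\qquad r_J\ge2\varepsilon,$$
and the numbers $r_j\kappa(r_j)$ lie in distinct dyadic intervals. Put
$$k_j=\lfloor\kappa(r_j)/50\rfloor\ge1,\qquad N=\sum_jk_j^2 .$$
Then $N\ge cK$. In the gradient case we do the same with $\kappa_0$ and put $k_j=\lfloor\kappa_0(r_j)/10\rfloor$, so that $N\ge cK_0$. We shall show that $N$ evaluations do not suffice.

Divide $\{1,\dots,N\}$ into consecutive blocks $I_1,\dots,I_J$ with $|I_j|=k_j^2$. Let $E$ be a Euclidean space with orthonormal basis $e_1,\dots,e_N,f_1,\dots,f_J$. We order the basis by keeping the $e_n$ in their natural order and inserting $f_j$ immediately after the last $e_n$ with $n\in I_j$. Let $P_n$ be the orthogonal projection onto the span of $e_n$ and the vectors preceding it.

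**Lemma 2.** *There are $p\in E$, $\gamma\in(0,\varepsilon)$ and a continuous monotone $A:E\to E$ with the following properties.*

*(a) $Ap=-p$, $|p|\le R$ and $(p,f_J)\ge2\varepsilon$.*

*(b) If the coordinates of $x$ along $e_n$ and all later basis vectors are at most $\gamma$ in absolute value, then $Ax=A(P_nx)\in P_nE$.*

*(c) $A$ has growth $\omega$.*

*In the gradient case $A=\nabla\varphi$ for a convex functional $\varphi$.*

In the gradient case the hypothesis of (b) also implies $\varphi(x)=\varphi(P_nx)$, since (b) applies along the segment from $x$ to $P_nx$.

Assume the lemma for the moment. For any linear isometry $U:E\to H$, the operator $UAU^*$ is continuous and monotone, has the solution $Up$, and has growth $\omega$. In the gradient case it is the gradient of $\varphi\circ U^*$.

Take a scheme making $N$ evaluations. We define $U$ by sending the basis vectors, in order, to distinct members of a fixed orthonormal sequence in $H$. Along the way we define random evaluation points $x_1,\dots,x_N$ and a random output $x_{N+1}$. The point $x_1$ is given by the scheme.

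Suppose that $x_1,\dots,x_n$ are defined. For each of the one or two basis vectors $v$ of $P_nE$ not yet treated, choose $Uv$ so that
$$\Pr\big(|(x_i,Uv)|>\gamma\text{ for some }i\le n\big)\le\frac1{3(N+J)} .$$
This is possible because an orthonormal sequence tends weakly to zero. Answer the $n$th evaluation with $UP_nA(P_nU^*x_n)$, and in the gradient case also with $\varphi(P_nU^*x_n)$. These answers involve only the part of $U$ already defined, and they determine $x_{n+1}$. Finally choose $Uf_J$ in the same way with respect to $x_1,\dots,x_{N+1}$.

The isometry $U$ is not random. With probability at least $2/3$ none of the exceptional events occurs. Then every $U^*x_n$, $n\le N$, satisfies the hypothesis of (b), so all the answers were the true ones for $UAU^*$. But in that event
$$|x_{N+1}-Up|\ge(p,f_J)-|(x_{N+1},Uf_J)|\ge2\varepsilon-\gamma>\varepsilon .$$
Hence the scheme succeeds on $UAU^*$ with probability at most $1/3$. This proves Theorem 2, subject to the lemma.

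*Proof of Lemma 2.* Put
$$p=\sum_{j=1}^J\Big(\frac{r_j}{k_j}\sum_{n\in I_j}e_n+r_jf_j\Big),\qquad q_n=p-P_np,$$
$$a_n=q_n-4k_jr_je_n\qquad(n\in I_j).$$
We have $|p|^2\le\frac{32}{15}r_1^2\le R^2$ and $(p,f_J)=r_J\ge2\varepsilon$. For $n\in I_j$ we have $|q_n|^2\le\frac{32}{15}r_j^2$, and therefore
$$|a_n|\le5k_jr_j,\qquad(a_n,p)=|q_n|^2-4r_j^2\le-\tfrac32r_j^2. \tag{4.1}$$
If $n<m$, then $a_m$ is orthogonal to $P_nE$, so
$$(a_n,a_m)=(q_n,a_m)=(p,a_m)<0. \tag{4.2}$$
Let $\delta=r_J^2/(8N)$ and
$$\ell_n(x)=(a_n,x)+4\delta(N+1-n).$$
By (4.1),
$$\ell_n(x)\le(a_n,x-p)-r_j^2\qquad(n\in I_j). \tag{4.3}$$

In the monotone case put
$$\psi_j(s)=\min\{k_jr_j,\ (k_js-r_j)^+\},$$
and in the gradient case put $\psi_j=0$. Let $\Psi_j(s)=\int_0^s\psi_j$. On the simplex $S=\{\alpha\in\mathbb R^N:\alpha_n\ge0,\ \sum\alpha_n\le1\}$ write $\sigma_j=\sum_{n\in I_j}\alpha_n$, and consider
$$\Phi_x(\alpha)=\sum_n\alpha_n\ell_n(x)-\frac\delta2|\alpha|^2-\sum_j\Psi_j\big((f_j,x-p)+r_j\sigma_j\big).$$
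This function is strictly concave. It has a unique maximizer $\alpha=\alpha(x)$ on $S$, which depends continuously on $x$. With this $\alpha$ we define
$$\beta_j=\psi_j\big((f_j,x-p)+r_j\sigma_j\big),\qquad Ax=-p+\sum_n\alpha_na_n+\sum_j\beta_jf_j. \tag{4.4}$$

In the gradient case $A$ is the gradient of the convex functional $\varphi(x)=\max_S\Phi_x-(p,x)$, a smoothed maximum of affine functions of the kind used in [8]. In the monotone case the terms $\Psi_j$ suppress the large vectors $a_n$ when $x$ is close to $p$. They are inactive as long as the scheme has not found $f_j$.

The partial derivatives of $\Phi_x$ at the maximizer are
$$D_n=\ell_n(x)-\delta\alpha_n-r_j\beta_j\qquad(n\in I_j),$$
and they satisfy
$$\sum_nD_n(\alpha_n'-\alpha_n)\le0\qquad\text{for all }\alpha'\in S. \tag{4.5}$$
In particular, $\alpha_n>0$ implies that $D_n\ge0$ and $D_n\ge D_m$ for all $m$. If some $D_n$ is positive, then $\sum\alpha_m=1$.

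We check that $A$ is monotone. Let $\Delta$ denote the difference between the values of a quantity at two points. Adding the inequalities (4.5) for the two points gives $\sum\Delta D_n\,\Delta\alpha_n\ge0$, whence
$$\sum_n\Delta\alpha_n\,(a_n,\Delta x)\ge\sum_jr_j\,\Delta\sigma_j\,\Delta\beta_j .$$
Since $\psi_j$ is nondecreasing,
$$\sum_j\Delta\beta_j\,(f_j,\Delta x)\ge-\sum_jr_j\,\Delta\sigma_j\,\Delta\beta_j .$$
The sum of these two inequalities is $(\Delta Ax,\Delta x)\ge0$.

At $x=p$ every $D_n$ is negative by (4.3). So $\alpha=0$, $\beta=0$ and $Ap=-p$. This completes (a).

For (b), choose $\gamma\in(0,\varepsilon)$ so small that
$$\gamma\le r_l/k_l\quad\text{for all }l,\qquad\gamma\sqrt{N+J}\,|a_m|\le\delta\quad\text{for all }m.$$
Let $n\in I_j$ and let $x$ be as in (b). For $l\ge j$ and every point of $S$ we have $(f_l,x-p)+r_l\sigma_l\le\gamma$. Hence the term $\Psi_l$ vanishes on $S$, and $\beta_l=0$. Also $|(a_m,x)|\le\delta$ for $m\ge n$. Therefore
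$$D_n\ge4\delta(N+1-n)-2\delta>0,\qquad D_m\le4\delta(N-n)+\delta<D_n\quad(m>n).$$
It follows that $\alpha(x)$ lies in the face
$$S_n=\{\alpha\in S:\alpha_1+\dots+\alpha_n=1\}.$$
For $m\le n$ we have $(I-P_n)a_m=q_n=(I-P_n)p$. Thus (4.4) gives $(I-P_n)Ax=0$.

The point $P_nx$ also satisfies the hypothesis of (b), so $\alpha(P_nx)\in S_n$. On $S_n$ the functions $\Phi_x$ and $\Phi_{P_nx}$ differ by the constant $(q_n,x)$. Hence $x$ and $P_nx$ have the same $\alpha$ and the same $\beta$, and (b) follows.

It remains to prove (c). Let $u=x-p$ and $t=|u|$, and assume $t>0$ and $\omega(t)<\infty$. Put
$$\xi_j=\max_{n\in I_j}\frac{(a_n,u)^+}{|a_n|},$$
and let $b_j$ be a vector $a_n/|a_n|$ at which this maximum is attained. By (4.2),
$$\sum\xi_j^2=\Big(\sum\xi_jb_j,\ u\Big)\le\Big(\sum\xi_j^2\Big)^{1/2}t,$$
so $\sum\xi_j^2\le t^2$. If $\sigma_j>0$, then $D_n\ge0$ for some $n\in I_j$. By (4.1) and (4.3) this gives
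$$r_j+\beta_j\le5k_j\xi_j\qquad\text{whenever }\sigma_j>0. \tag{4.6}$$

Consider first the gradient case. If $\sigma_j>0$, then (4.6) shows that $t\ge t_j:=r_j/(5k_j)$. By (2.2),
$$10k_j\le\kappa_0(r_j)\le5k_j+\omega(t_j)/r_j .$$
Thus $|a_n|\le5k_jr_j\le\omega(t)$ whenever $\alpha_n>0$. Since $\sum\alpha_n\le1$, we get $|Ax+p|\le\omega(t)$.

In the monotone case put $\tau_j=5\xi_j+|(f_j,u)|$, so that
$$\sum\tau_j^2\le36t^2. \tag{4.7}$$
Call $j$ *active* if $\sigma_j>0$ or $\beta_j>0$. We claim that for active $j$
$$r_j+\beta_j\le k_j\tau_j,\qquad r_j\sigma_j\le\tau_j. \tag{4.8}$$

If $\sigma_j=0$, then $0<\beta_j\le k_j(f_j,u)-r_j$, which gives (4.8). If $\sigma_j>0$, the first inequality follows from (4.6), and for the second there are two possibilities. When $\beta_j=k_jr_j$, (4.6) gives $r_j\sigma_j\le r_j\le5\xi_j$. When $\beta_j<k_jr_j$, the definition of $\psi_j$ and (4.6) give
$$k_j\big((f_j,u)+r_j\sigma_j\big)\le r_j+\beta_j\le5k_j\xi_j .$$
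This proves the claim.

Since also $\sigma_j\le1$ and $\beta_j\le k_jr_j$, both $\beta_j$ and $k_jr_j\sigma_j$ are at most $k_j\min\{\tau_j,r_j\}$. By (4.1) and (4.2),
$$\Big|\sum\alpha_na_n\Big|^2\le\sum\alpha_n^2|a_n|^2\le25\sum(k_jr_j\sigma_j)^2 .$$
Consequently
$$|Ax+p|\le6\Big(\sum_{j\text{ active}}k_j^2\min\{\tau_j,r_j\}^2\Big)^{1/2}. \tag{4.9}$$

We split this sum according to the size of $r_j$. If $j$ is active and $r_j\ge t$, then (2.2), (4.7) and (4.8) give
$$50k_jt\le\kappa(r_j)t\le r_j+\omega(t)\le6k_jt+\omega(t).$$
So $k_j\le\omega(t)/(44t)$. By (4.7), these indices contribute at most $36\,\omega(t)^2/44^2$ to the sum.

If $r_j<t$, put $m_j=r_j\kappa(r_j)$. Then
$$m_j\le r_j+\omega(r_j)\le m_j/50+\omega(t),$$
so $m_j\le\frac{50}{49}\omega(t)$. The $m_j$ lie in distinct dyadic intervals, so the sum of their squares is at most $7/3$ times the largest square. As $k_jr_j\le m_j/50$, these indices contribute at most $\frac73\,\omega(t)^2/49^2$.

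Now (4.9) gives $|Ax+p|\le\frac{6\sqrt{39}}{44}\,\omega(t)\le\omega(t)$. ∎

## 5 Approximate zeros

The same two functions govern the equation $Ap\ni0$ without regularization. No uniform rate for the distance to a zero is possible here, so we relax the inequality that characterizes zeros. Fix $R,\eta>0$, and call $x$ an *$\eta$-zero* of $A$ if
$$(y,x-z)\le\eta\qquad\text{for all }|z|\le2R,\ y\in Az .$$

**Theorem 3.** *Put $\theta=\eta/R^2$, and form $\kappa$ and $\kappa_0$ with $\omega/\theta$ in place of $\omega$. Consider the maximal monotone operators with $D(A)=H$ that have a zero $p$ with $|p|\le R$ and $|y|\le\omega(|x-p|)$ for all $y\in Ax$.*

*There is a scheme, independent of $\omega$, which finds an $\eta$-zero in at most $C\kappa(R)^2$ evaluations. If $A=\partial\varphi$, it finds $x$ with $\varphi(x)\le\min\varphi+\eta$ in at most $C\kappa_0(R)^2$ evaluations.*

*If $H$ is infinite-dimensional and $\omega(t)\ge6500\,\theta t$ for all $t$, then both bounds are optimal up to absolute constants, also among randomized schemes with success probability $1/2$.*

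*Proof.* For $k=1,2,4,\dots$ start from $z_0=0$ and make $k^2$ steps
$$z_{i+1}=z_i-\lambda_iy_i,\qquad y_i\in Az_i,\qquad\lambda_i=\frac R{k|y_i|}.$$
If some $y_i$ vanishes, return $z_i$. Otherwise stop at the first $k$ for which $\Lambda=\sum\lambda_i\ge3/\theta$, and return the weighted average $\bar z=\Lambda^{-1}\sum\lambda_iz_i$, as in Bruck [1].

Expanding $|z_{i+1}-z|^2$ gives $|z_i-p|^2\le2R^2$ and
$$2\sum\lambda_i(y_i,z_i-z)\le|z|^2+R^2\qquad(z\in H).$$
By monotonicity, $(y,\bar z-z)\le5R^2/(2\Lambda)\le\eta$ for $|z|\le2R$ and $y\in Az$. If $A=\partial\varphi$, then also $\varphi(\bar z)-\varphi(p)\le R^2/\Lambda\le\eta$.

If $\Lambda<3/\theta$, we apply Lemma 1 to $A$ and sum as in Section 3. For $0<t\le R$ this gives
$$tkR\le R^2+9R\,\omega(t)/\theta,$$
and for a subdifferential $tkR\le R^2+3t\,\omega(t)/\theta$. Hence $k\le9\kappa(R)$, respectively $k\le3\kappa_0(R)$. The upper bounds follow.

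For the lower bounds, let $A$ be an operator as in Theorem 2, with growth $\omega/(130\theta)$ and with $\varepsilon=R/4$. Then $B=65\theta(I+A)$ belongs to the present class and has the zero $p$. Each evaluation of $B$ can be made with one evaluation of $A$.

Suppose $|x-p|>R/4$, and let $z$ be the point of the segment $[p,x]$ at distance $R/8$ from $p$. Then $|z|\le2R$ and
$$(Bz,x-z)\ge65\theta R^2/64>\eta .$$
If $B=\nabla\varphi$, strong convexity likewise gives $\varphi(x)-\varphi(p)\ge65\theta R^2/32>\eta$. A successful scheme for $B$ therefore locates $p$ within $R/4$. Theorem 2 and (2.3) finish the proof. ∎
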